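# Ride-Sharing Networks with Mixed Autonomy Beyond the Steady State

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ride-sharing model of Wei, Rodriguez, Pedarsani and Coogan, in which a platform with concave revenue serves stationary demand among equidistant locations using human drivers and autonomous vehicles (AVs), and drivers have priority. The model has so far been analyzed at steady state. We determine how much this restriction can cost. Let $\beta$ be the probability that a driver stays for another period and $\kappa$ the cost of an AV relative to that of a driver. Unless $1/(2-\beta)<\kappa<1$, a steady state with one vehicle type is optimal on every network. At every point of this window, there are networks and willingness-to-pay distributions for which a plan of period two earns almost twice the profit of every steady state. No plan ever earns more than twice the profit of the better pure fleet. For rational $\beta$ and $\kappa$ in the window, approximating either the steady-state or the long-run optimum within a constant factor below two is NP-hard. For the same parameters, we embed a general class of piecewise-affine control problems exactly in the model. As a result, even for one fixed willingness-to-pay distribution, it is undecidable whether a mixed fleet with time-varying operation outperforms both pure fleets.

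## I. Introduction

A ride-sharing platform that acquires autonomous vehicles (AVs) must operate them next to its human drivers. The two kinds of supply behave differently. Drivers join wherever earnings are attractive and eventually leave, whereas AVs stay in the network and must be repositioned. To retain its drivers, the platform may also promise them priority, so that an AV receives a rider only when no driver at that location is free.

For fleets of one type, a standard approach is to optimize a steady state. Bimpikis, Candogan and Saban [1] do so for strategic drivers. For centrally controlled vehicles, steady-state programs bound the performance of dynamic policies, and static policies approach these bounds in large systems [2], [3]. Tight guarantees for static policies appear in [4].

Wei, Rodriguez, Pedarsani and Coogan [5] add AVs and driver priority to the model of [1]. They observe that a mixed fleet can outperform both pure fleets, and they leave open the characterization of when this happens. The subsequent paper [6] compares priority rules and gives thresholds for one family of networks. Other models of mixed fleets are studied in [7]–[9]. The network models in [5]–[8] are all optimized over steady states.

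In this paper, we keep the model of [5], including its stationary demand, and let the platform's decisions vary with time. Let $\beta$ be the drivers' retention probability and $\kappa$ the per-period cost of an AV divided by that of a driver. Outside the window $1/(2-\beta)<\kappa<1$, neither mixing nor time variation helps. At every point inside it, with $\beta$ and $\kappa$ rational in items 2 and 3, we prove the following.

1. A plan of period two can earn almost twice as much as the best steady state, and the factor two is sharp (Theorem 1). The worst case is taken over networks and over willingness-to-pay distributions with concave revenue.
2. The better pure fleet always earns at least half of the optimum. Over the same class of instances, any better constant guarantee is NP-hard, for steady states as well as for general plans (Theorem 2).
3. For one fixed distribution, the profit problem reproduces exactly every average-reward control problem on a box whose reward is a rational combination of hinge functions (Theorem 3). Hence, once time-varying plans are allowed, no algorithm decides whether mixing is beneficial (Theorem 4).

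Items 1 and 2 use networks with thin profit margins, which Proposition 1 shows to be necessary. Steady states can also be strictly suboptimal with uniform willingness to pay (Corollary 1).

That periodic operation can improve a nonconvex system is well known in control [10]. For platforms, the closest result we know is by Freund and Hssaine [11], who show that time-varying rewards can beat static ones in a retention model with heterogeneous agents and no network. Theorem 3 is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio [12]. Undecidability is known for hybrid systems [13] and for the stability of queueing networks under priority policies [14]. We are not aware of earlier versions of items 1–3 for ride-sharing.

The paper proceeds as follows. Section II defines the model, Section III states the profit-maximization problem, and Section IV reduces it to a problem about ride assignments. Section V proves the factor-two results, and Section VI proves the embedding and undecidability. Section VII gives a numerical example, and Section VIII concludes.

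## II. Problem Formulation

We write $|v|$ for the $\ell_1$ norm and $\langle\cdot\rangle$ for the time average of a periodic sequence. The operations $\wedge$ (minimum), $\vee$ (maximum) and $v^+=v\vee0$ act coordinatewise.

### A. Model Definition

There are $n$ locations, and each trip takes one period. In each period a mass $\theta_i$ of potential riders appears at location $i$, and a fraction $\alpha_{ij}$ of them want to travel to $j$. The matrix $\mathbf A=(\alpha_{ij})$ is stochastic with zero diagonal. Willingness to pay has a continuous distribution $F$ with support $[0,\bar p]$. Choosing prices is equivalent to choosing a demand vector $0\le d\le\theta$, which yields the revenue
$$\mathcal R(d)=\sum_i\theta_iR(d_i/\theta_i),\qquad R(q)=qF^{-1}(1-q).$$

After each period a driver stays with probability $\beta\in(0,1)$. Drivers require expected lifetime earnings $\omega>0$, or $c=(1-\beta)\omega$ per period. An AV costs $s>0$ per period and never leaves. We set $\kappa=s/c$, so that the parameter $k$ of [5] equals $(1-\beta)\kappa$. The *window* is the range
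$$\frac1{2-\beta}<\kappa<1. \tag{1}$$
Note that (1) implies $\kappa>\beta$. As in [5], we assume the following.

**Assumption 1.** All $\theta_i$ are positive, the graph of $\mathbf A$ is strongly connected, and $R$ is concave.

### B. Plan and Equilibrium Definition

In period $t$, let $x_i(t)$ and $z_i(t)$ be the masses of drivers and AVs at $i$, and let $\delta_i(t)$ be the mass of entering drivers. Let $y_{ij}(t)$ and $r_{ij}(t)$ be the masses of unassigned drivers and AVs that move from $i$ to $j$, where $j=i$ is allowed. By driver priority, the rides served by drivers and by AVs are
$$h(t)=x(t)\wedge d(t),\qquad a(t)=d(t)-h(t).$$

**Definition 1.** A *plan* is a nonnegative sequence $(d,\delta,x,y,z,r)(t)$ with $d(t)\le\theta$ and
$$\begin{aligned}
y(t)\mathbf 1&=x(t)-h(t), & x(t+1)&=\beta\big[\mathbf A^Th(t)+y(t)^T\mathbf 1\big]+\delta(t+1),\\
r(t)\mathbf 1&=z(t)-a(t), & z(t+1)&=\mathbf A^Ta(t)+r(t)^T\mathbf 1 .
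\end{aligned}\tag{2}$$
An *equilibrium* is a constant plan.

The fleet size $|z(t)|$ is constant in every plan. Thus the platform cannot gain by renting AVs only when it needs them.

## III. Profit-Maximization Optimization Problem

The profit in period $t$ is $\mathcal R(d(t))-\omega|\delta(t)|-s|z(t)|$. Let $\Pi_T$ be the supremum of the average profit over $T$-periodic plans, and let $\Pi_\infty=\sup_T\Pi_T$. Then $\Pi_1$ is the value of problem (4) of [5]. Let $\Pi_H$ and $\Pi_A$ be the best equilibrium profits with $z=0$ and with $x=0$, and put $\Pi_P=\max\{\Pi_H,\Pi_A\}$.

This objective accounts for drivers' incentives in the same way as [1], [5]. Voluntary entry costs at least $\omega$ per entrant. Conversely, take a periodic plan with positive demands and pay $c\,x_i(t)/h_i(t)$ per ride wherever drivers are present. Every driver then expects $c$ in every period at every location, so the prescribed entry and relocation are best responses. By (2), the average wage bill is
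$$c\langle|x|\rangle=\omega\langle|\delta|\rangle. \tag{3}$$
The next lemma shows that periodicity and positive demands entail no loss.

**Lemma 1.** Every plan on $t\ge0$ with $x(0)=\delta(0)$ has upper long-run average profit at most $\Pi_\infty$. Moreover, requiring $d(t)>0$ does not change $\Pi_T$.

*Proof.* Write $y_{ij}(t)=P_{ij}(t)(x_i(t)-d_i(t))^+$ with $P(t)$ stochastic. Then
$$x(t+1)=\beta\big[\mathbf A^T(x(t)\wedge d(t))+P(t)^T(x(t)-d(t))^+\big]+\delta(t+1).$$
This recursion is monotone and is a $\beta$-contraction in $x(t)$. Periodic data $(d,\delta,P)$ therefore determine a unique periodic $x$, which is continuous in $d$.

A fleet of AVs can serve a periodic sequence $a$ exactly when its size is at least $\max_t|a(t)\vee\mathbf A^Ta(t-1)|$. Necessity follows from (2). For sufficiency, choose $z(t)\ge a(t)\vee \mathbf A^Ta(t-1)$ of that size. Then take any $r(t)\geq0$ with marginals $z(t)-a(t)$ and $z(t+1)-\mathbf A^Ta(t)$, which have equal totals. The required size is continuous in $a$, so the second claim follows by perturbing $d$.

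For the first claim, repeat the data of periods $0,\dots,T-1$, with $d(T-1)$ replaced by $0$. By monotonicity, the periodic solution has at least as many drivers as the original plan at each location in these periods. It therefore assigns no more rides to AVs, and it assigns none in period $T-1$. Hence the original fleet suffices. At most $\max\mathcal R$ is lost per cycle, and we let $T\to\infty$. ∎

## IV. Alternative Optimization Problem

We now eliminate the relocation variables. Nothing in this section uses strong connectivity.

**Definition 2.** A *schedule* is a periodic nonnegative sequence $(d,h)$ satisfying
$$d(t)\wedge\beta m(t)\le h(t)\le d(t)\le\theta,\qquad m(t):=\mathbf A^Th(t-1). \tag{4}$$
With $a=d-h$ and $m'(t)=\mathbf A^Ta(t-1)$, define
$$X=|h\vee\beta m|,\qquad Z=|a\vee m'|,\qquad G(d,h)=\langle\mathcal R(d)-cX-sZ\rangle .$$
The schedule is *level* if $Z$ is constant and $X(t)\ge\beta X(t-1)$ for all $t$.

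We also write $e=(h-\beta m)^+$ and $e'=(a-m')^+$. Condition (4) gives $h=d\wedge(\beta m+e)$. Every constant schedule is level.

**Lemma 2.** Every $T$-periodic plan induces a $T$-periodic schedule whose value $G$ is at least the plan's average profit. Every level $T$-periodic schedule is induced by a $T$-periodic plan with average profit $G$.

*Proof.* In a plan, $x\ge h\vee\beta m$ and $z\ge a\vee m'$. This gives (4) and, with (3), the first claim.

Given a level schedule, set $x=h\vee\beta m$. By (4), $x\wedge d=h$. The unassigned drivers who remain from period $t-1$ have mass
$$\beta\big(X(t-1)-|h(t-1)|\big)\le X(t)-\beta|m(t)|=|x(t)-\beta m(t)|.$$
They can thus be relocated within the vector $x(t)-\beta m(t)$, and entrants supply the remainder. A fleet of size $Z$ serves $a$, as in Lemma 1. ∎

The next lemma transfers a schedule to a nearby network or demand.

**Lemma 3.** Suppose $s\le c$. Let $(d,h)$ be a $T$-periodic schedule for $\mathbf A$, let $\mathbf A^*$ be stochastic, and let $0\le d^*\le\theta$ be $T$-periodic. The equation
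$$h^*(t)=d^*(t)\wedge\big(\beta\mathbf A^{*T}h^*(t-1)+e(t)\big)$$
has a unique $T$-periodic solution, and $(d^*,h^*)$ is a schedule for $\mathbf A^*$. The costs $\langle cX+sZ\rangle$ of the two schedules differ by at most $7\omega\Delta$, where
$$\Delta=\langle|d-d^*|\rangle+|\theta|\max_i\sum_j|\alpha_{ij}-\alpha^*_{ij}|.$$

*Proof.* Existence and uniqueness follow by contraction, and (4) holds because $e\geq0$. For $D=\langle|h-h^*|\rangle$, subtracting the two recursions gives $D\le\beta D+\Delta$. Hence
$$\langle|X-X^*|\rangle\le2D+\Delta\le\frac{3\Delta}{1-\beta},\qquad\langle|Z-Z^*|\rangle\le2D+2\Delta\le\frac{4\Delta}{1-\beta}.$$
Now use $s\le c=(1-\beta)\omega$. ∎

We can now bound what any plan gains over a pure fleet.

**Proposition 1.** On every network:

1. $\Pi_\infty\le\Pi_H+\Pi_A\le2\Pi_P\le2\Pi_1$.
2. If (1) fails, then $\Pi_\infty=\Pi_1=\Pi_P$.
3. A periodic plan with average cost $C$ earns at most $\Pi_P+\frac12(\sqrt{2-\beta}-1)\,C$.

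*Proof.* For $v\ge0$, put $N_\beta(v)=|v\vee\beta\mathbf A^Tv|$ and $N_1(v)=|v\vee\mathbf A^Tv|$. Both are convex and subadditive, and
$$N_\beta(v)\le N_1(v)\le N_\beta(v)+(1-\beta)|v|\le(2-\beta)N_\beta(v).$$
By Lemma 2, $\Pi_H=\max(\mathcal R-cN_\beta)$ and $\Pi_A=\max(\mathcal R-sN_1)$.

Given a periodic plan, let $\bar h=\langle h\rangle$, $\bar a=\langle a\rangle$, $C_H=cN_\beta(\bar h)$ and $C_A=sN_1(\bar a)$. Jensen's inequality gives $C\ge C_H+C_A$ and bounds the profit by
$$\bar G=\mathcal R(\bar h+\bar a)-C_H-C_A .$$
Since $R$ is concave with $R(0)=0$, we have $\mathcal R(\bar h+\bar a)\le\mathcal R(\bar h)+\mathcal R(\bar a)$. This proves part 1.

Let $\mu=1/\kappa-1$ and $\nu=\kappa(2-\beta)-1$. Serving $\bar h+\bar a$ with one vehicle type gives $\Pi_H\ge\bar G-\mu C_A$ and $\Pi_A\ge\bar G-\nu C_H$. If (1) fails, one of $\mu,\nu$ is nonpositive, which proves part 2, and part 3 in that case. Otherwise,
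$$\min\{\mu C_A,\nu C_H\}\le\frac{\mu\nu}{\mu+\nu}\,C\le\frac{\sqrt{\mu\nu}}2\,C,$$
and $(1+\sqrt{\mu\nu})^2\le(1+\mu)(1+\nu)=2-\beta$. ∎

For a pure fleet, the time average of a schedule is again a schedule, so an equilibrium is optimal. For a mixed fleet, the average can violate (4).

## V. How Much Can Time-Varying Operation Gain?

Throughout this section (1) holds, and money is scaled so that $c=1$ and $s=\kappa$. We build networks in which a stream of drivers ends at a location that a stream of AVs must cross with riders. If the streams meet, priority hands these riders to drivers, who serve them at a loss. An equilibrium must give up one stream, while a periodic plan can let them take turns.

**Definition 3.** A *conflict system* consists of disjoint finite sets $I$ of driver routes and $J$ of AV routes, disjoint prize sets $U$ and $V$, a map $\pi$ sending $I$ to $U$ and $J$ to $V$, and conflicts $E\subseteq I\times J$. Every $i\in I$ belongs to some conflict. The value $\mathrm{opt}$ is the maximum of $|\pi(I')|+|\pi(J')|$ over $I'\subseteq I$ and $J'\subseteq J$ with no conflict between them.

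We first fix constants that depend only on $\beta$ and $\kappa$. Choose $\bar u,\ell\in(0,1)$ with
$$\lambda_O:=\beta+(1-\beta)\bar u<\kappa,\qquad\lambda_S:=1+\beta-\beta(1-\ell)\bar u\le2\kappa .$$
This is possible because, at $\bar u=(\kappa-\beta)/(1-\beta)$ and $\ell=0$, the second inequality is strict by (1). Next choose an integer $L$ with $\lambda_B:=\kappa(1+1/L)<1$, and put $\hat u=(\lambda_B-\beta)/(1-\beta)\in(\bar u,1)$. Finally, choose $\tau\in(0,1)$ with $\kappa(1-\tau)<\beta(1-\hat u)$.

The *crossing network* of a conflict system has the following locations. An arrow means that all riders go to the indicated destination.

- Two locations $O\leftrightarrow O'$.
- For each prize $p$, locations $P_p\to Q_p\to O$.
- For each $j\in J$, a path $B_{j1}\to\dots\to B_{jL}\to C_j\to D_{j1}\to\dots\to D_{jL}$. Riders at $D_{jL}$ go to $P_{\pi(j)}$ or $Q_{\pi(j)}$.
- For each $i\in I$, a location $S_i$. A fraction $\ell$ of its riders is split equally among the $C_j$ with $(i,j)\in E$. The others go to $P_{\pi(i)}$ or $Q_{\pi(i)}$.

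In the *direct* version, no rider goes to any $P_p$. In the *staggered* version, riders are divided between $P_p$ and $Q_p$ in the ratio $1:\beta$ from $S_i$ and in the ratio $1:1$ from $D_{jL}$.

The *two-copy system* has routes $i_1,i_2,j_1,j_2$, each with its own prize, and conflicts $(i_1,j_1)$ and $(i_2,j_2)$. Its value is $\mathrm{opt}=2$.

**Lemma 4.** Let $\varepsilon>0$. In each of the following cases, there are a perturbation of the crossing network, a vector $\theta$ and a distribution $F$ satisfying Assumption 1, and a number $\rho>0$, with the stated bounds.

1. For the direct version of any conflict system, $\rho(\mathrm{opt}-\varepsilon)\le\Pi_1\le\Pi_\infty\le\rho(\mathrm{opt}+\varepsilon)$.
2. For the staggered version of the two-copy system, $\Pi_1\le\rho(2+\varepsilon)$ and $\Pi_2\ge\rho(4-\varepsilon)$.

For fixed rational $\beta,\kappa,\varepsilon$, the data are rational and computable in polynomial time, and $R$ is piecewise quadratic.

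*Proof.* **Step 1: a cost identity.** Define vectors $\lambda,u,w$ by the following table.

| Location | $\lambda$ | $u$ | $w$ |
|---|---|---|---|
| $S_i$ | $\lambda_S$ | $1$ | $\kappa$ |
| $O,O'$, and $P_p,Q_p$ for $p\in U$ | $\lambda_O$ | $\bar u$ | $0$ |
| $B_{jl}$ | $\lambda_B$ | $\hat u$ | $\kappa(L+1-l)/L$ |
| $C_j$ | $\kappa(1-\tau)$ | $0$ | $0$ |
| $D_{jl}$ | $\kappa(1+\tau/L)$ | $\hat u$ | $\tau\kappa(L+1-l)/L$ |
| $P_p,Q_p$ for $p\in V$ | $\kappa$ | $\hat u$ | $0$ |

Put $\lambda^H=\beta\mathbf 1+u-\beta\mathbf Au$ and $\lambda^A=\kappa\mathbf 1+w-\mathbf Aw$. In the first two rows, $\lambda^H=\lambda\le\lambda^A$, with strict inequality in the second. In the last four rows, $\lambda^A=\lambda\le\lambda^H$. Indeed, $\lambda^H=\beta(1-\hat u)$ at $C_j$, and $\lambda^H\ge\lambda_B$ in the other three of these rows. The inequality is strict in the fourth and sixth rows.

For any schedule, define
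$$\begin{aligned}W={}&(\lambda^H-\lambda)\cdot h+(\mathbf 1-u)\cdot e+u\cdot(\beta m-h)^+\\&+(\lambda^A-\lambda)\cdot a+(\kappa\mathbf 1-w)\cdot e'+w\cdot(m'-a)^+ .\end{aligned}$$
All terms are nonnegative. At each location,
$$\begin{aligned}h\vee\beta m&=uh+(1-u)\beta m+(1-u)e+u(\beta m-h)^+,\\ \kappa(a\vee m')&=wa+(\kappa-w)m'+(\kappa-w)e'+w(m'-a)^+ .\end{aligned}$$
Summing over locations and averaging over time gives
$$\langle X+\kappa Z\rangle=\langle\lambda\cdot d\rangle+\langle W\rangle. \tag{5}$$

**Step 2: counting prizes.** Let $Y(t)=\sum_p\min\{1,d_{Q_p}(t)\}$. We claim that, for some $K=O(|I||J|)$ with $K\geq1$,
$$\langle Y\rangle\le\mathrm{opt}+K\langle W\rangle \tag{6}$$
holds for all schedules in the direct version and for constant schedules in the staggered version.

Fix $t$. Let $J_t=\{j:a_{C_j}(t)>0\}$, and let $I_t$ be the set of driver routes having no conflict with $J_t$. If $i\notin I_t$, then (4) gives, for some $j\in J_t$,
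$$h_{C_j}(t)\ge\beta m_{C_j}(t)\ge\beta\ell\,h_{S_i}(t-1)/|J| . \tag{7}$$
For $p\in U\setminus\pi(I_t)$, the inequality $h\le m+e$ gives
$$d_{Q_p}(t)\le a_{Q_p}(t)+e_{Q_p}(t)+e_{P_p}(t-1)+\sum_{\pi(i)=p}h_{S_i}(t-1),$$
and (7) applies to each term of the sum. For $p\in V\setminus\pi(J_t)$, we have $a_{C_j}(t)=0$ whenever $\pi(j)=p$. With $t'=t+L+1$, the inequality $a\le m'+e'$ then gives
$$d_{Q_p}(t')\le h_{Q_p}(t')+e'_{Q_p}(t')+e'_{P_p}(t'-1)+\sum_{\pi(j)=p}\sum_{l=1}^Le'_{D_{jl}}(t+l).$$
Both bounds also hold for constant staggered schedules, for which delays are immaterial.

After applying (7), each variable on the right sides appears in $W$ with a coefficient bounded below by a positive constant. At most $\mathrm{opt}$ prizes lie in $\pi(I_t)\cup\pi(J_t)$. Summing over prizes and averaging over $t$ proves (6).

**Step 3: schedules with $W=0$.** We specify $h$ and $a$ and set $d=h+a$. Drivers start at the $S_i$. We set $h=\beta m$ in the second row of the table and $h=0$ in the last four rows. AVs start at the $B_{j1}$ and carry riders until they reach $O$, so $a=0$ in the first two rows. Every term of $W$ then vanishes. Condition (4) holds provided that no AV serves a ride at a location $C_j$ in a period when drivers arrive there.

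In the direct version, take an optimal pair $I',J'$ with one route per prize. Use the constant flows $h_{S_i}=1/(\beta(1-\ell))$ for $i\in I'$ and $a_{B_{j1}}=1$ for $j\in J'$, and zero flow on the other routes. This is a constant schedule with $Y=\mathrm{opt}$.

In the staggered two-copy system, let $h_{S_{i_k}}(t)=(1+\beta)/(\beta^2(1-\ell))$ if $t\equiv k\pmod2$, and $0$ otherwise. These drivers reach $C_{j_k}$ when $t\not\equiv k$. Send a mass $2$ of AVs along path $j_k$ every second period, timed to pass $C_{j_k}$ when $t\equiv k$. The detours through the $P_p$ make $d_{Q_p}(t)=1$ for all four prizes and all $t$, so $Y=4$. This schedule is invariant under exchanging the copies and shifting time by one period. Hence $X$ and $Z$ are constant.

In both schedules, all demands are at most $b=2|I|/(\beta^2(1-\ell)(1-\beta))$.

**Step 4: choosing $F$ and $\theta$.** Choose $0<\rho\le1/K$ smaller than every gap between distinct entries of $\lambda$. At the locations $Q_p$, set $\tilde\lambda_i=\lambda_i+\rho$ and $b_i=1$. At all other locations $i$, set $\tilde\lambda_i=\lambda_i$ and $b_i=b$. Let $\mu_1>\dots>\mu_N>0$ list the values taken by $\lambda$ and $\tilde\lambda$. Then $N\le8$ and $\mu_1\le3$.

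For small $\zeta>0$, define $R$ by $R(0)=0$ and the following slopes:

- On $(0,\zeta^{N+1})$, the slope falls linearly from $\mu_1+1$ to $\mu_1$.
- On $(\zeta^{N+2-k},\zeta^{N+1-k})$, the slope is $\mu_k$, for $k=1,\dots,N$.
- On $(\zeta,1)$, the slope is the negative constant that makes $R(1)=0$.

Then $R$ is concave, and $R(q)/q$ decreases strictly and continuously from $\mu_1+1$ to $0$. Thus $R$ is the revenue curve of an admissible $F$.

If $\tilde\lambda_i=\mu_k$, put $\theta_i=b_i/\zeta^{N+1-k}$. Marginal revenue at $i$ then lies in $[\tilde\lambda_i,4]$ for $d_i<\zeta b_i$, equals $\tilde\lambda_i$ for $\zeta b_i<d_i<b_i$, and is at most $\lambda_i$ for $d_i>b_i$. By (5), every schedule satisfies
$$G\le\rho\langle Y\rangle-\langle W\rangle+4\zeta\sum_ib_i .$$
Take $\zeta$ so that the last term is at most $\rho\varepsilon/2$. The schedules covered by (6) then have $G\le\rho(\mathrm{opt}+\varepsilon/2)$. The schedules of Step 3 have $d_i\le b_i$, so they satisfy $G\ge\rho Y$.

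**Step 5: strong connectivity.** Replace $\mathbf A$ by $(1-\iota)\mathbf A+\iota\mathbf A^C$, where $\mathbf A^C$ has zero diagonal and all other entries $1/(n-1)$. Choose $\iota\in(0,1)$ with $14\omega\iota|\theta|\le\rho\varepsilon/2$. By Lemma 3 with $d^*=d$, schedules transfer in both directions with the same period, and $G$ changes by at most $\rho\varepsilon/2$.

By the uniqueness in Lemma 3, the transferred two-copy schedule keeps its symmetry, so it is still level. Lemma 2 now gives all the stated bounds. For rational parameters, every choice above can be made rational with polynomially many bits. ∎

**Theorem 1.** For every $\beta\in(0,1)$ and every $\kappa$ satisfying (1),
$$\sup\frac{\Pi_2}{\Pi_1}=\sup\frac{\Pi_\infty}{\Pi_1}=2,$$
where the suprema range over all $(\mathbf A,\theta,F)$ satisfying Assumption 1 with $\Pi_1>0$. For all other $\kappa$, both suprema equal $1$.

*Proof.* Proposition 1 gives the upper bounds. It also shows that $\Pi_2>0$ implies $\Pi_1>0$. Let $\varepsilon\to0$ in part 2 of Lemma 4. ∎

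The profit $\Pi_P$ is obtained from two convex programs and is within a factor two of both $\Pi_1$ and $\Pi_\infty$. We next show that this guarantee is the best possible in polynomial time, unless P = NP.

**Theorem 2.** Fix rational $\beta,\kappa$ satisfying (1) and a constant $\gamma\in[1,2)$. Given rational $\mathbf A,\theta$ and a rational piecewise-quadratic $R$ satisfying Assumption 1, it is NP-hard to approximate $\Pi_1$ within the factor $\gamma$. The same holds for $\Pi_\infty$.

*Proof.* Håstad [15] proved that it is NP-hard to distinguish satisfiable formulas with three distinct variables per clause from those in which at most $9/10$ of the clauses can be satisfied. We use a bipartite form of the consistency graph of [16]. Fix a small $\varepsilon>0$ and an integer $k$ with $2\varepsilon^{1/k}-1\ge9/10$.

Given a formula with $M$ clauses, let $U$ and $V$ be copies of the set of $k$-tuples of clauses. A route on either side is a tuple, which is its prize, together with a satisfying assignment for each clause of the tuple. A driver route and an AV route conflict if one sets some variable to true and the other sets it to false. Every route belongs to a conflict, since each clause has several satisfying assignments. If the formula is satisfiable, then $\mathrm{opt}=2M^k$.

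Suppose a conflict-free selection collects more than $(1+\varepsilon)M^k$ prizes. It then collects more than $\varepsilon M^k$ on each side. On each side, more than a fraction $\varepsilon^{1/k}$ of the clauses therefore occur in selected tuples. Hence more than $9/10$ of the clauses occur on both sides. A variable occurring on both sides receives only one value, and these values satisfy all such clauses.

It is thus NP-hard to distinguish $\mathrm{opt}=2M^k$ from $\mathrm{opt}\le(1+\varepsilon)M^k$. By part 1 of Lemma 4, the corresponding profits differ by a factor of at least $(2-\varepsilon)/(1+2\varepsilon)$, which exceeds $\gamma$ for small $\varepsilon$. ∎

Theorem 1 of [5] and Theorem 1 of [6] assert that $\Pi_1$ equals the value of a convex program on every network. This is incompatible with Theorem 2 unless P = NP. Case 3 of both proofs infers $z_i=0$ from $x_i>d_i$, but AVs can deliver riders to a location with surplus drivers. We do not use that reformulation.

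## VI. When Is Mixed Autonomy Beneficial?

We now turn to the exact comparison of mixed and pure fleets. In this section, $\beta$ and $\kappa$ are fixed rationals satisfying (1). Except in Corollary 1, we take
$$F(p)=\max\{p/3,\,3p-2\}\ \text{ on }[0,1],\qquad\omega=1/14. \tag{8}$$
Then $R(q)=\min\{q-q^2/3,\,3q-3q^2\}$ is concave. Its one-sided slopes at $q=3/4$ are $1/2$ and $-3/2$, so
$$R(q)\le R(3/4)-\tfrac12|q-3/4|. \tag{9}$$

**Definition 4.** Let $\xi',\xi$ range over a rational box. A *hinge function* $\Phi(\xi',\xi)$ is a finite rational linear combination of positive parts of rational affine functions. Let $\mathrm{val}_T(\Phi)$ be the maximum of $\langle\Phi(\xi(t-1),\xi(t))\rangle$ over $T$-periodic sequences in the box. A hinge function on the box $[0,3]^N$ is *saturating* if it has the form
$$\Psi(v',v)=\sum_j\gamma_j\min\{1,\ \mu_j'\cdot v'+\mu_j\cdot v\},$$
where the $\gamma_j$ are rational and each $(\mu'_j,\mu_j)$ is rational, nonnegative and nonzero.

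Driver priority naturally produces saturating functions. The next lemma shows that these suffice.

**Lemma 5.** From a hinge function $\Phi$ one can compute a saturating $\Psi$ such that $\mathrm{val}_T(\Psi)=\max\{0,\mathrm{val}_T(\Phi)\}$ for every $T$. Whenever this value is positive, it is attained by a sequence in $[1,2]^N$.

*Proof.* Rescale the box of $\Phi$ to $[1,2]^M$. Let $N=2M$ and write $v=(\xi,\bar\xi)\in[0,3]^N$. In each affine function defining $\Phi$, replace every $\xi_k$ that has a negative coefficient by $3-\bar\xi_k$, and do the same for $\xi'$. Call the result $\tilde\Phi(v',v)$. Put
$$\nu(v)=\sum_k\big(|\xi_k+\bar\xi_k-3|+(1-\xi_k)^++(\xi_k-2)^+\big).$$
Let $\hat\xi$ be the projection of $\xi$ onto $[1,2]^M$. Then $|v-(\hat\xi,3\cdot\mathbf 1-\hat\xi)|\le2\nu(v)$. Also, $\nu$ is $2$-Lipschitz, and $\nu(v)\ge2$ when $|v|\le1$.

Choose rational constants as follows. Let $B\ge\max|\Phi|$, and let $\Lambda$ be a Lipschitz constant of $\tilde\Phi$. Take $K\ge2\Lambda+2B$ with $C:=2K\nu(0)-\tilde\Phi(0,0)>0$, and take $H\ge1$ with $CH\ge\Lambda+2K$. Define
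$$\Psi(v',v)=\tilde\Phi(v',v)-K\nu(v')-K\nu(v)+C\big(1-H(|v'|+|v|)\big)^+ .$$
A linear form $f$ with nonnegative coefficients equals $b\min\{1,f/b\}$ on the box for large $b$. For $b>0$, we have $(f-b)^+=f-b\min\{1,f/b\}$ and $(b-f)^+=b-b\min\{1,f/b\}$. Hence $\Psi$ is a saturating function plus a constant. The constant is $\Psi(0,0)=0$.

The zero sequence gives $\mathrm{val}_T(\Psi)\ge0$. On sequences $(\xi,3\cdot\mathbf 1-\xi)$ with $\xi\in[1,2]^M$, the function $\Psi$ agrees with $\Phi$. It remains to prove the upper bound.

Call a transition *dormant* if $|v'|+|v|\le1/H$, and *active* otherwise. A dormant transition has $\Psi\le(\Lambda+2K-CH)(|v'|+|v|)\le0$. An active transition has
$$\Psi\le\Phi(\hat\xi',\hat\xi)-2B\big(\nu(v')+\nu(v)\big).$$
This settles sequences with transitions of only one kind.

Let $\phi=\sup_T\mathrm{val}_T(\Phi)$. Any $L$ consecutive transitions can be closed into a cycle by changing the last one, so their total $\Phi$-reward is at most $L\,\mathrm{val}_L(\Phi)+2B$. Averaging this bound over windows of length $T$ gives $T\phi\le T\,\mathrm{val}_T(\Phi)+2B$.

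If both kinds of transition occur, each maximal active run starts from some $v'$ with $|v'|\le1$ and pays a penalty of at least $4B$. A run of length $L$ thus earns at most $L\phi-2B$. The total over one period is at most $T\max\{0,\phi\}-2B\le T\max\{0,\mathrm{val}_T(\Phi)\}$. ∎

**Theorem 3.** Fix rational $\beta,\kappa$ satisfying (1), and assume (8). From any hinge function $\Phi$ one can compute a rational network $(\mathbf A,\theta)$ satisfying Assumption 1 and a rational $\eta>0$ such that
$$\Pi_T=\Pi_A+\eta\max\{0,\mathrm{val}_T(\Phi)\}\qquad\text{for every }T\ge1 .$$

*Proof.* Let $\Psi$ be given by Lemma 5.

**Step 1: the network.** By (1), there is a rational $0<\ell\le(1-\beta)/12$ such that
$$\varphi_+=\frac{\kappa-\beta}{1-\beta+\beta\ell}\in(1-\kappa,1),\qquad\varphi_-=-\frac{\beta(1-\kappa-\ell\varphi_+)}{1-\beta+\beta\ell}<0 .$$
The locations are *inputs* $0,\dots,N$, *wires* $1,\dots,N$, one *gate* for each term of $\Psi$, two *drains* and two *traps*. Wires supply a delay of one period, gates evaluate the terms of $\Psi$, and input $0$ keeps the AV requirement constant. Define a vector $\varphi$ equal to $0$ at inputs, $\kappa-\beta$ at wires and gates, $\varphi_+$ at drains, and $\varphi_-$ at traps.

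We define a demand vector $d$ together with $\mathbf A$. Set $d_0=3b$, with $b$ chosen in Step 3, and $d_i=3$ at the other inputs. Let $D=3b+3N$. For a small rational $\iota>0$, route riders as follows.

- Input $i\ge1$ sends a fraction $\iota$ to wire $i$ and $\beta\iota^2\mu_{ji}$ to gate $j$. Wire $i$ sends $\iota\mu'_{ji}$ to gate $j$.
- All other riders of inputs, wires and gates go to drains and traps. The proportions are chosen so that $\mathbf A\varphi$ equals $1-\kappa$ at inputs, $0$ at wires, and $\iota\gamma_j$ at gate $j$.
- Each trap sends $1-\ell$ to the other trap and $\ell$ to the drains.
- Each drain sends $1-\ell$ to the other drain and $\ell$ to the inputs, in proportion to their demands.

Flow entering the pair of drains or the pair of traps from outside is split equally. Since $\varphi_-<0<1-\kappa<\varphi_+$, the required proportions exist and are positive for small $\iota$. The graph is strongly connected and has no loops.

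Write $g=\mathbf A^Td$. Set $d=3\beta\iota=\beta g$ at wires and $d_j=\min\{\beta^2\iota^2,\beta g_j\}$ at gates. For small $\iota$, these demands total at most $3N\le D$. Set $d=D/\ell$ at each trap, which gives $g\le d$ there.

At the drains, define $d$ by the equations $d=\beta g$. Each drain receives at most $2D$ from outside its pair, so its demand is positive and at most $2D/(1-\beta)$. At every input, it follows that
$$g_i\le\frac{4\ell\,d_i}{1-\beta}\le\frac{d_i}3. \tag{10}$$
Finally, set $\theta=4d/3$.

**Step 2: the upper bound.** By (9), changing the demand $\tilde d$ of any schedule to the constant $d$ raises average revenue by at least $\frac12\langle|\tilde d-d|\rangle$. By Lemma 3 and $7\omega=\frac12$, the cost rises by no more than that. It therefore suffices to bound schedules with demand $d$. The transfer in Lemma 3 preserves $h=0$, so $\Pi_A=G(d,0)$.

For such a schedule, $m'=g-m$, and $G(d,h)-\Pi_A=c\langle\sum_i\sigma_i\rangle$, where
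$$\sigma_i=\kappa\max\{d_i,g_i\}-\kappa\max\{d_i-h_i,\,g_i-m_i\}-\max\{h_i,\beta m_i\}.$$
At wires, gates and drains, $d_i\le\beta g_i$. Then (4) gives $d_i-h_i\le(d_i-\beta m_i)^+\le g_i-m_i$, so
$$\sigma_i=(\kappa-\beta)m_i-e_i.$$
At all locations other than gates, $\beta m_i\le d_i$, so $h_i=\beta m_i+e_i$. At inputs and traps, $d_i\ge g_i$, and hence
$$\sigma_i\le-(1-\kappa)h_i,$$
with equality if $h_i-m_i\le d_i-g_i$.

Put $\tilde\sigma_i=\sigma_i+(\mathbf A\varphi)_ih_i-\varphi_im_i$. The added terms cancel after summing over locations and averaging over time. The definitions of $\varphi_\pm$ give the following.

| Location | Value of $\tilde\sigma$ |
|---|---|
| input | at most $0$ |
| wire | $-e$ |
| gate $j$ | $\iota\gamma_jh-e$ |
| drain | $-(1-(1-\ell)\varphi_+)\,e$ |
| trap | at most $(\varphi_-/\beta)\,e$ |

Let $v(t)\in[0,3]^N$ collect the values of $h(t)$ at inputs $1,\dots,N$, and let $e^w(t)$ collect the values of $e(t)$ at the wires. Drivers serve $\beta\iota v(t-1)+e^w(t)$ rides at the wires. Thus, at gate $j$,
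$$\beta m_j(t+1)=\beta^2\iota^2\big(\mu'_j\cdot v(t-1)+\mu_j\cdot v(t)\big)+\beta\iota\,\mu'_j\cdot e^w(t).$$
Since $h_j=\min\{d_j,\beta m_j+e_j\}$ and $m_j\le g_j$, we obtain
$$\Big|h_j(t+1)-\beta^2\iota^2\min\{1,\mu'_j\cdot v(t-1)+\mu_j\cdot v(t)\}\Big|\le e_j(t+1)+\iota\,\mu'_j\cdot e^w(t).$$
Take $\iota$ so small that $\iota|\gamma_j|\le1$ for all $j$ and $\iota^2\sum_j|\gamma_j|\mu'_{ji}\le1$ for all $i$. The terms $-e$ in the table then absorb these errors. With $\eta=c\beta^2\iota^3$,
$$G(d,h)\le\Pi_A+\eta\,\langle\Psi(v(t-1),v(t))\rangle. \tag{11}$$
Lemma 2 yields $\Pi_T\le\Pi_A+\eta\,\mathrm{val}_T(\Psi)$. None of the conditions on $\iota$ involves $b$.

**Step 3: attaining the bound with a fixed fleet.** If $\mathrm{val}_T(\Psi)=0$, the AV-only equilibrium attains the bound. Otherwise, take an optimal $T$-periodic $v$ in $[1,2]^N$ and any $T$-periodic $f$ in $[b,2b]$. Prescribe $h=(f,v)$ at the inputs, and let $h$ be the periodic solution of $h=d\wedge\beta m$ elsewhere.

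By (10), $\beta m_i\le h_i\le d_i-g_i$ at every input. Hence this is a schedule, and equality holds in (11). It remains to choose $f$ so that the schedule is level.

For this schedule,
$$Z(t)=|d\vee g|-\sum_{\text{inputs, traps}}h_i(t)-\sum_{\text{other locations}}m_i(t).$$
The flows at wires and gates do not depend on $f$, and those at drains and traps are affine in $f$. Therefore
$$Z(t)=|d\vee g|-Z_0(t)-\sum_{j\ge0}k_jf(t-j),$$
where $Z_0$ is $T$-periodic and does not depend on $f$. Moreover $Z_0=O(N)$, with a constant independent of $b$, $T$ and $v$.

Here $k_0=1$ and $k_j=\beta^{j-1}(p_j+\beta p'_j)$ for $j\geq 1$. The numbers $p_j$ and $p'_j$ are the probabilities that the chain $\mathbf A$, started at input $0$, is at a drain or at a trap, respectively, at step $j$ without having returned to an input. They depend only on $\beta,\kappa,\ell$. We have $k_1<1$ because $p'_1>0$, and
$$k_{j+1}\le\beta^j(p_j+p'_j)\le k_j\qquad(j\ge1).$$

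We invert this filter by the classical Eneström–Kakeya argument. The series $k(\zeta)=\sum_jk_j\zeta^j$ is analytic for $|\zeta|<1/\beta$, and
$$(1-\zeta)k(\zeta)=1-\sum_{j\ge1}(k_{j-1}-k_j)\zeta^j .$$
The weights in the sum are nonnegative and total $1$, and the first is positive. On $|\zeta|\le1$, the right side therefore vanishes only at $\zeta=1$. Since $k(1)>0$, the function $1/k$ is analytic on a neighborhood of the closed unit disk. Its Taylor coefficients $\tilde k_j$ are thus absolutely summable.

Now set
$$f(t)=\tfrac32b-\sum_{j\ge0}\tilde k_jZ_0(t-j).$$
Then $f$ is $T$-periodic and $Z$ is constant. Also $f(t)=\frac32b+O(N)$ and $X(t)=c_1b+O(N)$ for a constant $c_1\ge\frac32$. Take $b$ to be a sufficiently large fixed multiple of $N$. Then $f\in[b,2b]$ and $X(t)\ge\beta X(t-1)$ for all $T$ and $v$. The schedule is level, and Lemmas 2 and 5 complete the proof. ∎

The plans in Step 3 hold prices constant. The next corollary shows that their advantage does not depend on the kink in (9).

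**Corollary 1.** For rational $\beta,\kappa$ satisfying (1) and $F$ uniform on $[0,1]$, there are a network and an $\omega>0$ for which a plan of period two with constant prices outperforms every equilibrium.

*Proof.* Apply the construction to $\Phi=|\xi-\xi'|$ on $[0,1]$, which has $\mathrm{val}_1=0$ and $\mathrm{val}_2=1$. Keep $\mathbf A$ and $d$, but set $\theta=2d$. The cost calculations at demand $d$ are unchanged, so a plan of period two earns $G(d,0)+(1-\beta)\omega\beta^2\iota^3$.

Now $\mathcal R(\tilde d)=\mathcal R(d)-\sum_i(\tilde d_i-d_i)^2/\theta_i$. By Lemma 3 and Step 2, an equilibrium with demand $\tilde d$ earns at most
$$G(d,0)+7\omega|\tilde d-d|-\sum_i\frac{(\tilde d_i-d_i)^2}{\theta_i}\le G(d,0)+\frac{49}{4}\omega^2|\theta| .$$
Take $\omega$ small with $\kappa$ fixed. ∎

**Theorem 4.** Fix rational $\beta,\kappa$ satisfying (1), and assume (8).

1. No algorithm decides, given a rational network satisfying Assumption 1, whether $\Pi_\infty>\Pi_P$. The same holds for whether $\Pi_\infty>\Pi_1$.
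2. There is such a network on which no periodic plan is optimal.

*Proof.* A *move* is a finite list of rational affine inequalities $f(\xi',\xi)\le0$, where an equation counts as two inequalities. Its *violation* is $\sum_ff^+$. Given finitely many moves, let $\chi(\xi',\xi)$ be the smallest of their violations.

We first express $\chi$ by a hinge function. Add a coordinate $b_o\in[0,1]$ to $\xi$ for each move $o$. Let $M$ bound all $|f|$ on the box, let $N_0$ be the total number of inequalities, and put
$$\Xi=\sum_o\sum_{f\in o}\big(f-M(1-b_o)\big)^++MN_0\Big[\sum_o\min\{b_o,1-b_o\}+\Big(1-\sum_ob_o\Big)^+\Big].$$
The bracket is at least $1-\max_ob_o$. Hence $\Xi$ is at least the violation of a move with largest $b_o$. When $b$ is the indicator of a move, $\Xi$ equals that move's violation. Thus $\min_b\Xi=\chi$. Each $b(t)$ enters only one transition, so Theorem 3 applies to any rational affine reward minus a positive rational multiple of $\chi$.

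For part 1, we use Minsky's theorem [17] that halting is undecidable for two-counter machines started with empty counters. Number the instructions $1,\dots,H$, where $1$ is the start and $H>1$ is the halt. Every instruction other than $H$ either increments a counter, or branches on whether a counter is zero and decrements it if it is not. We encode a counter value $j$ by $2^{-j}$, a standard device for hybrid systems [13].

The state $\xi\in[1,H]\times[0,1]^4$ consists of an instruction $\xi_0$, two counters $\xi_1,\xi_2$, a clock $\xi_3$ and a payoff $\xi_4$. Each increment and each branch gives an *ordinary* move. This move fixes $\xi'_0$ and $\xi_0$ to be the instruction and its successor, requires $\xi_3=\xi'_3/2$ and $\xi_4=0$, and copies the unused counter. For the counter $k$ in use, it requires:

- for an increment, $\xi_k=\xi'_k/2$;
- for the zero branch, $\xi'_k=1$ and $\xi_k=\xi'_k$;
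- for the nonzero branch, $\xi'_k\le1/2$ and $\xi_k=2\xi'_k$.

The *restart* move requires $\xi'_0=H$ and $\xi=(1,1,1,1,\xi'_3)$. The reward is $\xi_4-7\chi$.

If the machine halts, repeating its computation gives a periodic sequence with no violation and a positive average reward.

Suppose the machine does not halt, and take any periodic sequence. Label the transition into time $t$ by a move of least violation $\chi_t$. Ordinary moves have $\xi_4(t)\le\chi_t$. Consider consecutive restarts, at times $0$ and $L$ say, and put $V=\chi_0+\dots+\chi_L$. We claim that $V\ge2^{-L}$.

Assume instead that $V<2^{-L}$. Suppose inductively that $t<L$ and that moves $1,\dots,t$ are the machine's first $t$ steps. The counter coordinates at time $t$ then have error at most $2^t(\chi_0+\dots+\chi_t)$. The instruction of move $t+1$ differs from the true instruction by at most $\chi_t+\chi_{t+1}<1$, so it is correct. A wrong branch would require
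$$\tfrac12\le2^t(\chi_0+\dots+\chi_t)+\chi_{t+1}\le2^tV<\tfrac12,$$
which is impossible. The induction therefore reaches the restart at time $L$ and shows that the machine halts after $L-1$ steps. This contradiction proves the claim.

The clock now gives $\xi_4(L)\le2^{1-L}+V\le3V$. Each $\chi_t$ is counted at most twice in the sums $V$. Over one period, we obtain $\sum_t\xi_4(t)\le7\sum_t\chi_t$, so the average reward is nonpositive.

For constant sequences, this argument applies to every machine, since any restarts have $L=1$ and no machine halts in zero steps. The network of Theorem 3 therefore has $\Pi_1=\Pi_A=\Pi_P$, and $\Pi_\infty$ exceeds this value exactly when the machine halts. This proves part 1.

For part 2, let $\Theta$ be the planar rotation through $\arccos(3/5)$. It has rational entries and infinite order. On $[-1,1]^2$, use four moves, each requiring $\xi=\Theta\xi'$ and one of the inequalities $\pm\xi'_k\ge1/2$. Take the reward $1-\chi$.

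No power $\Theta^T$ fixes a nonzero vector, so every periodic sequence has a violation. By compactness, $\mathrm{val}_T<1$ for every $T$. An orbit on the unit circle has no violation, and closing it after $T$ steps costs a bounded amount. Hence $\mathrm{val}_T\to1$, and Theorem 3 gives $\Pi_T<\Pi_\infty$ for every $T$. ∎

## VII. Numerical Example

We illustrate the schedule behind Theorem 1 with $\beta=1/2$, $\omega=2$ and $s=3/4$. Then $\kappa=3/4$ lies in the window $(2/3,1)$. We may take $\bar u=1/4$, $\ell=1/2$, $L=4$ and $\tau=23/24$. The two-copy network has $30$ locations.

In each period, a mass $12$ of drivers serves rides at one of the two locations $S_i$. The following table gives the per-period accounts at the base fares $\lambda$, before the perturbation in Step 5 of Lemma 4.

| | Carrying riders | Unassigned | Cost | Base revenue | Prize revenue |
|---|---|---|---|---|---|
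| Drivers | $18$ | $3$ | $21$ | $21$ | $2\rho$ |
| AVs | $21$ | $2$ | $69/4$ | $69/4$ | $2\rho$ |

Each vehicle type breaks even at the base fares, so the plan earns $4\rho$. An equilibrium can use only one stream at each crossing and earns at most $(2+\varepsilon)\rho$. Profit is small relative to cost, as part 3 of Proposition 1 requires.

## VIII. Conclusions

We compared steady-state and time-varying operation of a mixed-autonomy ride-sharing network with stationary demand, concave revenue and driver priority. Outside the window $1/(2-\beta)<\kappa<1$, a pure fleet at equilibrium is optimal. Inside it, the worst-case gain from leaving the steady state is exactly a factor of two, and plans of period two approach this factor. For rational parameters in the window, no polynomial-time method has a better constant guarantee than choosing the better pure fleet, unless P = NP. Whether time-varying mixed operation offers any gain is undecidable.

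These are worst-case results, and the undecidability concerns exact comparisons of profit. The largest gain from time variation under uniform willingness to pay remains open. So does the identification of broad classes of demand patterns for which an equilibrium is optimal throughout the window.

## References

[1] K. Bimpikis, O. Candogan, and D. Saban, "Spatial pricing in ride-sharing networks," *Operations Research*, 2019.

[2] A. Braverman, J. G. Dai, X. Liu, and L. Ying, "Empty-car routing in ridesharing systems," *Operations Research*, 2019.

[3] S. Banerjee, D. Freund, and T. Lykouris, "Pricing and optimization in shared vehicle systems: An approximation framework," *Operations Research*, 2022.

[4] A. N. Elmachtoub and J. Shi, "Tight guarantees for static policies in vehicle sharing networks," arXiv:2610.13089, 2026.

[5] Q. Wei, J. A. Rodriguez, R. Pedarsani, and S. Coogan, "Ride-sharing networks with mixed autonomy," arXiv:1903.07707, 2019.

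[6] Q. Wei, R. Pedarsani, and S. Coogan, "Mixed autonomy in ride-sharing networks," *IEEE Transactions on Control of Network Systems*, 2020; arXiv:1908.11711.

[7] S. Benjaafar, Z. Wang, and X. Yang, "The impact of automation on workers when workers are strategic: The case of ride-hailing," *Manufacturing & Service Operations Management*, 2025.

[8] S. Gao, X. Wu, A. Dimakis, and C. Courcoubetis, "The impact of autonomous vehicles on ride-hailing platforms with strategic human drivers," arXiv:2406.19014, 2024.

[9] F. Castro and A. E. Frazelle, "Getting out of your own way: Introducing autonomous vehicles on a ride-hailing platform," *Production and Operations Management*, 2024.

[10] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Transactions on Automatic Control*, 2012.

[11] D. Freund and C. Hssaine, "Fair incentives for repeated engagement," arXiv:2111.00002.

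[12] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *Journal of Economic Theory*, 1986.

[13] T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya, "What's decidable about hybrid automata?" *Journal of Computer and System Sciences*, 1998.

[14] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Annals of Applied Probability*, 2009.

[15] J. Håstad, "Some optimal inapproximability results," *Journal of the ACM*, 2001.

[16] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy, "Interactive proofs and the hardness of approximating cliques," *Journal of the ACM*, 1996.

[17] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
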